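# Censored reserve pricing: minimax regret and a polynomial gap between one and two reserves

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers in online auctions set reserve prices from contextual features, and they often see only the bids that clear those reserves. We study the minimax regret of this problem when contexts and bids are arbitrary. For a single reserve, we determine the regret of every policy class with prices bounded away from zero, up to a factor $\log^2T$. For Lipschitz policies in $d$ dimensions the rate is $T^{d/(d+1)}$. This improves the bound $T^{(d+1)/(d+2)}$ of Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz (2017), and it is optimal even if all bids are revealed. With personalized reserves, in contrast, censoring has a polynomial cost. For norm-bounded linear policies and any fixed number $m\ge2$ of reserves, the minimax regret is $\tilde\Theta(T^{2/3})$ with full information and $\tilde\Theta(T^{3/4})$ with censored bids. The exponent thus jumps between one and two reserves and does not grow afterwards.

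## 1. Introduction

Second-price auctions are a standard way of selling online advertising, and the reserve price is the seller's main means of influencing the revenue. Items differ from one auction to the next, so a good reserve depends on the features of the item. The seller has to learn this dependence while selling.

Two aspects of the problem matter: what the seller controls and what the seller observes. The seller may post a *common* reserve, or *personalized* reserves for different groups of bidders (Paes Leme et al., 2016). The feedback may be *full*, so that all bids are revealed, or *censored*, so that bids below their reserves stay hidden. Earlier work can be divided into batch learning, online learning with full feedback, and online learning with partial feedback.

Batch methods fit a reserve to logged auctions. Mohri and Muñoz Medina (2014) show that convex surrogates are inconsistent for revenue, and they introduce a continuous surrogate lying below the loss. Marla et al. (2026) study logged bids that are censored.

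Online methods with full feedback can evaluate every candidate policy in every round. Roughgarden and Wang (2019) treat personalized reserves without contexts. For the related problem of bidding in first-price auctions, Han et al. (2020) obtain regret $\tilde O(\sqrt T)$ against Lipschitz functions of a scalar. They combine chaining with the observation that every short interval of actions contains one that is never much worse than the others.

Online methods with partial feedback must also explore. Cesa-Bianchi et al. (2015) consider i.i.d. bids without contexts. Mao et al. (2018) obtain the rate $T^{d/(d+1)}$ for posted prices when the buyer's value is exactly a Lipschitz function of the context. The work closest to ours is Cesa-Bianchi et al. (2017). For arbitrary bids, a common reserve and Lipschitz policies, they prove the bound $\tilde O(T^{(d+1)/(d+2)})$, with no matching lower bound. Their faster chaining algorithms need Lipschitz losses and do not cover auctions.

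The obstacle is that revenue is discontinuous: an arbitrarily small increase of the reserve can lose the sale. Personalized reserves add a second obstacle. Reserve vectors are only partially ordered, so the feedback at one good vector need not reveal the revenue of any other good vector. We ask how much each obstacle costs, and we obtain the following answers.

- For a common reserve, we characterize the minimax regret through the sequential fat-shattering dimension. This closes the gap left by Cesa-Bianchi et al. (2017). The same characterization holds for any fixed number of reserves under full feedback.
- For personalized reserves and censored bids, we give an algorithm whose regret exponent does not depend on the number of reserves, for arbitrarily correlated bids.
- We prove that this exponent is optimal already for two reserves, and that it is strictly larger than the exponent under full feedback.

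## 2. Learning reserve prices: Review

### 2.1. Auctions and feedback

The bidders form $m$ groups, and group $i$ faces the reserve $r_i\in[0,1]$. Only the two highest bids of each group affect the revenue, so we describe an auction by $b\in[0,1]^{2m}$, with missing bids set to zero. Write $r[k]$ for the reserve that applies to bid $k$, and let

$$S(r,b)=\{k:b_k\ge r[k]\}$$

be the set of surviving bids. The highest surviving bidder wins, and pays the larger of their own reserve and the second-highest surviving bid. This is the *eager* second-price auction. For $m=1$ it is the usual second-price auction with a reserve.

The reserve of a surviving loser is at most the second-highest surviving bid. The revenue is therefore

$$\mathrm{Rev}(r,b)=U(S(r,b),r,b),\qquad U(S,r,b)=\max\Big\{\max_{k\in S}r[k],\ b^{(2)}_S\Big\},\tag{1}$$

where $b_S^{(2)}$ is the second-highest bid in $S$ and undefined terms are zero. The function $U$ is increasing in $S$ and $1$-Lipschitz in $r$. Hence the loss $\ell(r)=1-\mathrm{Rev}(r,b)$ is *semi-Lipschitz*:

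$$\ell(r')\le\ell(r)+\|r-r'\|_\infty\qquad\text{whenever } r'\le r\text{ coordinatewise.}\tag{2}$$

A sequence $(x_t,b_t)_{t\le T}$ is fixed in advance. In round $t$ the seller sees $x_t\in\mathcal X$ and chooses $\hat r_t$, possibly at random. Under full feedback the seller then sees $b_t$. Under censored feedback the seller sees only $S(\hat r_t,b_t)$ and the bids in it. In both cases,

$$\text{the feedback determines }\ell_t(r)\text{ for every }r\ge\hat r_t.\tag{3}$$

For $m=1$, conditions (2) and (3) are the model of semi-Lipschitz losses with one-sided feedback of Cesa-Bianchi et al. (2017).

### 2.2. Policy classes and regret

For a nonempty class $\mathcal F$ of policies $f:\mathcal X\to[0,1]^m$, the regret is

$$\sup_{f\in\mathcal F}\sum_{t=1}^T\mathrm{Rev}(f(x_t),b_t)-\mathbf E\sum_{t=1}^T\mathrm{Rev}(\hat r_t,b_t).$$

We denote its minimax values under the two kinds of feedback by $\mathrm{Reg}^{\rm full}_T(\mathcal F)\le\mathrm{Reg}^{\rm cen}_T(\mathcal F)$. We measure the size of $\mathcal F$ by $D(\gamma)$, the largest sequential fat-shattering dimension at scale $\gamma$ among its $m$ coordinate classes (see Appendix A). Two classes serve as examples.

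**Lipschitz policies.** Here $\mathcal X=[0,1]^d$, and $\mathcal F_{\rm Lip}$ consists of all policies with $1$-Lipschitz coordinates.

**Linear policies.** Here $\mathcal X$ is the unit ball of $\ell^2$. The policies in $\mathcal F_{\rm lin}$ have coordinates $\langle w_i,x\rangle$, clipped to $[0,1]$, with $\|w_i\|\le1$.

The standard approach discretizes the policies at one scale $\gamma$ and treats (3) as a feedback graph (Alon et al., 2017). On a grid of mesh $\gamma$, this graph has independence number of order $\gamma^{-(m-1)}$. When $D(\gamma)$ is of order $\gamma^{-p}$, the resulting regret exponent is $(p+m)/(p+m+1)$. We improve this exponent for every $m\ge1$ and $p>0$.

## 3. The ironed loss: A surrogate for discontinuous revenue

Chaining needs nearby actions to have similar losses. For $m=1$ we construct a surrogate with this property on average, and we do so without making any action more expensive to play.

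### 3.1. Proposed surrogate

Let $\Gamma\subset[0,1]$ be a finite grid containing $0$ and $1$. Let $\ell:\Gamma\to[0,1]$ be a random loss satisfying (2), so that $F(y)=\ell(y)+y$ is nondecreasing. In our application, the law of $\ell$ is a posterior law.

Put $\mu=\mathbf E\ell$ and $\mu^*=\min\mu$. For $y\in\Gamma$, let $y^\downarrow$ minimize $\mu$ over $\Gamma\cap[0,y]$, and let $g(y)=\mu(y^\downarrow)-\mu^*$. Extend $F$ to $[0,1]$ by linear interpolation, and define

$$\kappa(y)=\max\{s\in[0,y]:\mathbf EF(s)\le y+\mu(y^\downarrow)\},\qquad \tilde F(y)=F(\kappa(y)),\qquad\tilde\ell(y)=\tilde F(y)-y.\tag{4}$$

We call $\tilde\ell$ the *ironed loss*, by analogy with Myerson (1981), although it uses a running minimum in place of a convex envelope. Lemma 1 shows that $\tilde\ell$ lies below $\ell$ and has small increments in expectation. Moreover, playing $y^\downarrow$ costs exactly $\mathbf E\tilde\ell(y)$ on average and reveals $\tilde\ell$ at all grid points from $y$ upwards.

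### 3.2. Comparison with the original loss in a toy example

Suppose that $1/2\in\Gamma$, and that there is one bid, equal to $1/2$ with probability $1/4$ and to $1$ otherwise. If the bid is $1$, both $\ell$ and $\tilde\ell$ equal $1-y$. If the bid is $1/2$, then $\ell$ jumps from $1/2$ to $1$ immediately after $y=1/2$, whereas

$$\tilde\ell(y)=\min\{3y-1,\,1\}\qquad\text{for }y>1/2.$$

The jump has become a ramp on $(1/2,2/3)$. These are exactly the reserves that are worse on average than some lower reserve, so the seller loses nothing by avoiding them.

## 4. Theoretical analysis

Throughout, $T\ge2$. The letters $c$ and $C$ denote positive constants that depend only on their subscripts, and a tilde on $O$ or $\Theta$ hides powers of $\log T$. All proofs are in Appendix C.

### 4.1. Regret rate for a common reserve

Define

$$\Phi_T(\mathcal F)=\sup_{0<\gamma\le1}\min\Big\{\gamma T,\ \sqrt{\gamma T\,D(\gamma)}\Big\}.$$

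**Theorem 1 (Upper bound).** *If $m=1$, every class $\mathcal F$ satisfies*

$$\mathrm{Reg}^{\rm cen}_T(\mathcal F)\le C\,(1+\Phi_T(\mathcal F))\log^2T.$$

*This bound holds for all $[0,1]$-valued losses and all feedback satisfying (2) and (3). For every $m$, we also have $\mathrm{Reg}^{\rm full}_T(\mathcal F)\le Cm\,(1+\Phi_T(\mathcal F))\log^2T$.*

**Theorem 2 (Lower bound).** *If the policies in $\mathcal F$ take values in $[1/4,1]^m$, then $\mathrm{Reg}^{\rm full}_T(\mathcal F)\ge c\,\Phi_T(\mathcal F)$.*

Discretization at a single scale gives $\sqrt{TD(\gamma)}$ in place of $\sqrt{\gamma TD(\gamma)}$. The extra factor $\gamma$ appears because, between two nearly optimal reserves at distance $\gamma$, the expected revenue lost through missed sales is only $O(\gamma)$.

The proof of Theorem 1 uses the information-theoretic analysis of Russo and Van Roy (2016), together with minimax duality as in Bubeck et al. (2015). Mutual information has been chained across scales by Asadi et al. (2018) and, for bandits, by Gouverneur et al. (2024). The full-feedback part extends the idea of Han et al. (2020). The censored part relies on the ironed loss.

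### 4.2. Regret rate for personalized reserves

**Theorem 3 (Upper bound for $m$ reserves).** *For every $m$ and every class $\mathcal F$,*

$$\mathrm{Reg}^{\rm cen}_T(\mathcal F)\le C_m\log T\ \inf_{1/T\le\gamma\le1}\Big\{\gamma T+\sqrt{TD(\gamma)}\Big\}.$$

*In particular, if $D(\gamma)=O(\gamma^{-p})$, the regret is $O(T^{(p+1)/(p+2)}\log T)$ for every fixed $m$.*

The algorithm is Exp4 (Auer et al., 2002) with implicit exploration (Kocák et al., 2014) and a different loss estimator. Up to an additive constant, we split the loss into nonnegative terms, and we estimate each term from its own set of revealing actions. This avoids the large independence number of the graph (3).

**Theorem 4 (Lower bound for two or more reserves).** *Let $m\ge2$.*

*(i) For every $p>0$, there is a class $\mathcal F_p$ with $D(\gamma)\le C_p\gamma^{-p}$ such that, for all large $T$,*

$$\mathrm{Reg}^{\rm cen}_T(\mathcal F_p)\ge c_p\,T^{(p+1)/(p+2)}\big/\sqrt{\log T}.$$

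*(ii) For all large $T$, $\ \mathrm{Reg}^{\rm cen}_T(\mathcal F_{\rm lin})\ge c\,T^{3/4}/\sqrt{\log T}$.*

*Both bounds hold with i.i.d. pairs $(x_t,b_t)$.*

By Theorem 1, the full-feedback exponent of $\mathcal F_p$ is at most $\max\{1/2,\,p/(p+1)\}$. Censoring therefore has a polynomial cost for every $p>0$.

The proof hides a perturbation in the dependence between two bids and leaves both marginal laws unchanged. A related construction with costly exploration appears in the work on bilateral trade by Cesa-Bianchi et al. (2023). We multiply the perturbation by a periodic function of an unknown linear form. The near-orthogonality of such functions is a familiar tool in hardness results (for example, Shamir, 2018).

### 4.3. Remarks on the rates

**Corollary 1.** *For fixed $m$ and $d$, the minimax regret is as follows, up to logarithmic factors.*

| Policy class | Full feedback, any $m$ | Censored, $m=1$ | Censored, $m\ge2$ |
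|---|---|---|---|
| Constant policies | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| $\mathcal F_{\rm lin}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{3/4}$ |
| $\mathcal F_{\rm Lip}$ | $T^{d/(d+1)}$ | $T^{d/(d+1)}$ | at most $T^{(d+1)/(d+2)}$ |

In Cesa-Bianchi et al. (2017), the seller observes the revenue and the highest bid. This feedback satisfies (3) and is no more informative than full feedback. The minimax regret in their model is therefore also $\tilde\Theta(T^{d/(d+1)})$.

## 5. Conclusion and discussion

With a common reserve, censoring costs only logarithmic factors, and the regret is governed by $\Phi_T$. With two reserves, the information needed to find a good policy can lie entirely in the dependence between the bids. Censoring then raises the regret exponent. For linear policies, and for the worst class of a given polynomial complexity, further reserves do not raise it again.

Three questions remain. First, Theorem 3 is sharp for $\mathcal F_{\rm lin}$ and $\mathcal F_p$, but we do not claim that it is sharp for every class. For $\mathcal F_{\rm Lip}$ with $m\ge2$, we only place the censored exponent between $d/(d+1)$ and $(d+1)/(d+2)$. Second, our constant $C_m$ is exponential in $m$. Third, the strategy in Theorem 1 comes from a large finite game, and we make no claim of computational efficiency.

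# Appendix

## A. Notations and definitions

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. A *box* in a product grid is a nonempty product of grid intervals. Diameters are taken in $\|\cdot\|_\infty$.

**Definition 1 (Sequential fat-shattering dimension; Rakhlin et al., 2010).** A class $\mathcal G\subset[0,1]^{\mathcal X}$ *$\gamma$-shatters a tree of depth $n$* if there are contexts $x_k(\sigma)$ and numbers $s_k(\sigma)$, depending only on $\sigma_1,\dots,\sigma_{k-1}$, with the following property. For every $\sigma\in\{\pm1\}^n$, some $f\in\mathcal G$ satisfies

$$\sigma_k\big(f(x_k(\sigma))-s_k(\sigma)\big)\ge\gamma/2\qquad\text{for all }k\le n.$$

The supremum of such $n$ is $\mathrm{fat}_\gamma(\mathcal G)$. We set $D(\gamma)=\max_i\mathrm{fat}_\gamma(\{f_i:f\in\mathcal F\})$.

The functions attached to two different paths differ by at least $\gamma$ at the node where the paths split. Hence

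$$2^{\mathrm{fat}_\gamma(\mathcal G)}\le\text{the size of any }(\gamma/3)\text{-cover of }\mathcal G\text{ in the supremum norm.}\tag{5}$$

An *expert* is a rule that maps $x_1,\dots,x_t$ to a prediction for round $t$.

## B. Technical lemmas

**Lemma 1 (Ironed loss).** *In the setting of Section 3.1, the following hold for all $y\le y'$ in $\Gamma$.*

*(a) $\tilde\ell(y)\le\ell(y)$ and $\mathbf E\tilde\ell(y)=\mu(y^\downarrow)=\mu^*+g(y)$.*

*(b) $0\le\tilde F(y)\le\tilde F(y')\le2$ and $\mathbf E[\tilde F(y')-\tilde F(y)]\le y'-y$. Also $0\le g(y)-g(y')\le y'-y$ and $g(1)=0$.*

*(c) The values of $\ell$ on $\Gamma\cap[y^\downarrow,1]$ determine $\tilde F(y')$.*

The next lemma is a version of the expert constructions of Ben-David et al. (2009) and Rakhlin et al. (2010).

**Lemma 2 (Experts).** *Let $1/\gamma$ be an integer and let $D(\gamma)<\infty$. There is a set $\mathcal E$ of experts with predictions in $\{0,\gamma,\dots,1\}^m$ and*

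$$\log|\mathcal E|\le mD(\gamma)\log(1+T+T/\gamma)$$

*that has the following property. For every $f\in\mathcal F$ and all $x_1,\dots,x_T$, the predictions $h_t$ of some expert satisfy $h_{t,i}\le f_i(x_t)<h_{t,i}+2\gamma$ for all $t$ and $i$.*

**Lemma 3 (Standard inequalities).**

*(a) Let $P$ and $P'$ be laws of a variable $X\in[0,2]$, and let $0<\lambda\le1/2$. Then*

$$\mathbf E_PX-\mathbf E_{P'}X\le\lambda\mathbf E_PX+\frac{\mathrm{KL}(P'\|P)}\lambda,\qquad \mathbf E_{P'}X-\mathbf E_PX\le2\lambda\mathbf E_PX+\frac{\mathrm{KL}(P'\|P)}\lambda.$$

*(b) If $q_i\ge0$, $\sum_iq_i\le1$ and $\beta>0$, then $\sum_iq_i/(\beta+q_1+\dots+q_i)\le\log(1+1/\beta)$.*

*(c) Let $\hat\ell_t(e)\ge0$ for $e\in\mathcal E$, and let $w_t$ be the probability vector proportional to $\exp(-\eta\sum_{s<t}\hat\ell_s)$. Then, for every $e$,*

$$\sum_t\langle w_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(e)\le\frac{\log|\mathcal E|}\eta+\frac\eta2\sum_t\langle w_t,\hat\ell_t^2\rangle.$$

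The next lemma is the main step towards Theorem 1.

**Lemma 4 (One round).** *Let $\Gamma=\{0,\delta,\dots,1\}^m$ and $d_j=6\cdot2^{-j}$. Consider any finitely supported joint law of a loss $\ell:\Gamma\to[0,1]$ satisfying (2), a point $a$, and boxes*

$$a\in Z_J\subset\dots\subset Z_0=\Gamma,\qquad\mathrm{diam}\,Z_j\le d_j.$$

*Put $W_j=(Z_{j-1},Z_j)$, and let $\eta_1,\dots,\eta_J>0$ have sum at most $1/2$. Suppose that the observation $O$ at the action $R$ is either all of $\ell$ or, when $m=1$, the restriction of $\ell$ to $[R,1]$. Then there is a random action $R$, independent of $(\ell,a,Z_0,\dots,Z_J)$, such that*

$$\mathbf E[\ell(R)-\ell(a)]\le d_J+\sum_{j=1}^J\Big\{5\eta_jd_{j-1}\log(1+1/\eta_j)+\frac2{\eta_j}I(W_j;O\mid R)\Big\}.$$

The last lemma supplies the bid laws for Theorem 4. Let $\gamma\le1/16$ be a power of $1/2$, let $\omega\ge1$, and put $Q=[\frac14,\frac12]\times[\frac12,\frac34]$. For $0\le k<K:=1/(8\gamma)$, let

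$$z_k=\Big(\tfrac5{16}+k\gamma,\ \tfrac{11}{16}-(k+1)\gamma\Big),\qquad B_k=z_k+[-\gamma/2,\gamma/2]^2.$$

We say that $r$ *probes* $k$ if $r\le z_k+(\gamma/2,\gamma/2)$. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that is supported in $(-\frac12,\frac12)^2$ and equals $1$ on $[-\frac14,\frac14]^2$. For a sufficiently small absolute constant $c_0>0$, put

$$\Psi_k(r)=\alpha\,\chi\Big(\frac{r-z_k}\gamma\Big)\sin\frac{8\omega(r_1-z_{k,1})}\gamma,\qquad\alpha=\frac{c_0\gamma}\omega.$$

Groups 1 and 2 submit the bids $V_1$ and $V_2$, and all other bids are zero.

**Lemma 5 (Hidden perturbations).** *There is a law $P_0$ of $V$ on $(\{0\}\cup[\frac14,\frac12])\times(\{0\}\cup[\frac12,\frac34])$ with the following properties. Write $R_0(r)$ for its expected revenue, and let $G=\max_QR_0-R_0$.*

*(a) $G=0$ on the ridge $\{r\in Q:r_1+r_2=1-\gamma\}$. Each $r\in Q$ probes at most $3+100G(r)/\gamma$ indices. Also $P_0(B_k)\le\gamma$ for all $k$.*

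*(b) For each $k$, there is a function $\zeta_k$ supported on $B_k$, with $|\zeta_k|\le1/2$ and $\int\zeta_k\,dP_0=0$, such that the following holds for $|\sigma|\le1$. Under $P_{k,\sigma}=(1+\sigma\zeta_k)P_0$, the expected revenue of $r\in Q$ is $R_0(r)+\sigma\Psi_k(r)$.*

*(c) If $r\in Q$ does not probe $k$, the censored feedback at $r$ has the same law under $P_{k,\sigma}$ and $P_0$.*

## C. Proofs

### Proof of Lemma 1

Let $u(y)=y+\mu(y^\downarrow)$. Then $\mathbf EF(y^\downarrow)\le u(y)\le\mathbf EF(y)$. Since $\mathbf EF$ is continuous, we get $y^\downarrow\le\kappa(y)\le y$ and $\mathbf EF(\kappa(y))=u(y)$. Together with the monotonicity of $F$, this proves (a).

Next, $u$ is nondecreasing. If $(y')^\downarrow\le y$, then $u(y')-u(y)=y'-y$. Otherwise,

$$u(y')\ge\mathbf EF((y')^\downarrow)\ge\mathbf EF(y)\ge u(y).$$

Hence $\kappa$ and $\tilde F$ are nondecreasing. The function $g$ is nonincreasing, $g(1)=0$, and

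$$0\le u(y')-u(y)=(y'-y)-(g(y)-g(y')).$$

This proves (b). Part (c) follows from $\kappa(y')\ge\kappa(y)\ge y^\downarrow$ and $y^\downarrow\in\Gamma$. ∎

### Proof of Lemma 2

It suffices to treat one coordinate class $\mathcal G$ and then take products. For a nonempty $\mathcal V\subset\mathcal G$ and a context $x$, let $\mathcal V_q=\{f\in\mathcal V:\lfloor f(x)/\gamma\rfloor=q\}$. Call $q$ *full* if $\mathcal V_q\neq\emptyset$ and $\mathrm{fat}_\gamma(\mathcal V_q)=\mathrm{fat}_\gamma(\mathcal V)$.

Two full indices $q$ and $q'\ge q+2$ cannot exist. Otherwise we could join their trees under the root $x$, with witness $(q+3/2)\gamma$, and obtain a deeper tree for $\mathcal V$. So all full indices lie in $\{q_0,q_0+1\}$, where $q_0$ is the least full index, or $0$ if there is none.

An expert is specified by at most $D(\gamma)$ pairs $(t,q)$ with distinct rounds $t$. It starts from $\mathcal V=\mathcal G$. In a listed round, it predicts $q\gamma$ and replaces $\mathcal V$ by $\mathcal V_q$. In any other round, it predicts $q_0\gamma$. There are at most $(1+T(1+1/\gamma))^{D(\gamma)}$ experts.

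Given $f$, successively list the rounds in which $q=\lfloor f(x_t)/\gamma\rfloor\notin\{q_0,q_0+1\}$. Each such round keeps $f$ in $\mathcal V$ and lowers $\mathrm{fat}_\gamma(\mathcal V)$, so there are at most $D(\gamma)$ of them. The resulting expert has the required property. ∎

### Proof of Lemma 3

For (a), apply the Donsker–Varadhan inequality $\mathbf E_{P'}Y\le\mathrm{KL}(P'\|P)+\log\mathbf E_Pe^Y$ to $Y=\mp\lambda X$, and use

$$e^{-\lambda X}\le1-\lambda X+\lambda^2X,\qquad e^{\lambda X}\le1+\lambda X+2\lambda^2X.$$

For (b), compare the sum with $\int_0^1ds/(\beta+s)$. Part (c) is the usual exponential-weights bound. It follows by telescoping the logarithm of the total weight and using $e^{-s}\le1-s+s^2/2$ for $s\ge0$. ∎

### Proof of Lemma 4

For a variable $X_j=X_j(W_j,\ell)$, let $\bar X_j(w)=\mathbf EX_j(w,\ell)$ be its mean under the *marginal* law of $\ell$. Let $K_j(w)$ be the relative entropy of the law of $X_j(w,\ell)$ given $W_j=w$ with respect to its unconditional law. We abbreviate $\bar X_j=\bar X_j(W_j)$. As before, $\mu=\mathbf E\ell$ and $\mu^*=\min\mu$.

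**(Case 1: full feedback.)** Let $R$ minimize $\mu$, and put $\Delta=\mu-\mu^*$. Let $l_j$ be the lowest corner of $Z_j$, so that $0=l_0\le\dots\le l_J\le a$. By (2),

$$X_j:=\ell(l_j)-\ell(l_{j-1})+\|l_j-l_{j-1}\|_\infty\in[0,2].$$

Since $\mu$ also satisfies (2), we have $\bar X_j\le\Delta(l_j)+d_{j-1}\le\Delta(l_J)+2d_{j-1}$. Using $\ell(a)\ge\ell(l_J)-d_J$ and telescoping from the deterministic point $l_0$, we get

$$\mathbf E[\ell(R)-\ell(a)]\le d_J-\mathbf E\Delta(l_J)+\sum_j\mathbf E[\bar X_j-X_j].$$

Apply the first inequality of Lemma 3(a) conditionally on $W_j$. By data processing, $\mathbf EK_j(W_j)\le I(W_j;\ell)$, so

$$\mathbf E[\bar X_j-X_j]\le\eta_j\big(\mathbf E\Delta(l_J)+2d_{j-1}\big)+I(W_j;\ell)/\eta_j.$$

The total coefficient of $\mathbf E\Delta(l_J)$ is negative, and $\log(1+1/\eta_j)>1$. This gives the claim.

**(Case 2: $m=1$ and one-sided feedback.)** We use the ironed loss (4) for the marginal law of $\ell$.

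*A stopped chain.* Let $l_j\le u_j$ be the endpoints of $Z_j$. Let $\tau$ be the first $j\ge1$ such that $g(u_j)>2d_j$ or $j=J$. The sequence $g(u_j)$ is nondecreasing and $d_j$ is decreasing, so

$$\{\tau\ge j\}=\{g(u_{j-1})\le2d_{j-1}\}\qquad(1\le j\le J).$$

On this event, put $v_j=u_j$ if $j<\tau$ and $v_j=l_j$ if $j=\tau$. Both the event and $v_j$ are determined by $W_j$. Define

$$v=l_\tau,\qquad X_j=\big(\tilde F(u_{j-1})-\tilde F(v_j)\big)\mathbf 1\{\tau\ge j\}.$$

Then $X_j\in[0,2]$ and $\sum_jX_j=\tilde F(1)-\tilde F(v)$. On $\{\tau\ge j\}$ we have $v_j\in Z_{j-1}$, so Lemma 1(b) gives

$$v\le v_j,\qquad\bar X_j\le d_{j-1},\qquad g(v_j)\le3d_{j-1}.\tag{6}$$

Since $0\le a-v\le d_\tau$, we have $\ell(a)\ge\tilde\ell(a)\ge\tilde\ell(v)-d_\tau$. If $\tau<J$, then $2d_\tau<g(u_\tau)\le g(v)$. Thus $d_\tau\le d_J+g(v)/2$ in all cases. Telescoping also gives

$$\mathbf E\tilde\ell(v)=\mu^*+\mathbf Eg(v)-\sum_j\mathbf E[X_j-\bar X_j].$$

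Consequently,

$$\mathbf E\ell(a)\ge\mu^*+\tfrac12\mathbf Eg(v)-d_J-\sum_j\mathbf E[X_j-\bar X_j].\tag{7}$$

*The action.* Let $y_j=\min\{y\in\Gamma:g(y)\le3d_{j-1}\}$. Draw $Y$ independently of everything else as follows.

- With probability $1/2$, draw $Y$ from the law of $v$.
- With probability $\eta_j$, for each $j$, set $Y=y_j$.
- With the remaining probability, set $Y=1$.

Play $R=Y^\downarrow$. Then

$$\mathbf E\ell(R)=\mu^*+\mathbf Eg(Y)\le\mu^*+\tfrac12\mathbf Eg(v)+3\sum_j\eta_jd_{j-1}.\tag{8}$$

*The information.* Put $q(y)=\mathbf P(Y\le y)$, and let $\Lambda$ be the distribution function of $v$. By (6), $q(v_j)\ge\eta_j+\Lambda(v)/2$ on $\{\tau\ge j\}$. Lemma 3(b) then yields

$$\mathbf E\frac{\mathbf 1\{\tau\ge j\}}{q(v_j)}\le2\log(1+1/\eta_j).\tag{9}$$

Fix a value $w$ of $W_j$ for which $\tau\ge j$. If $Y\le v_j(w)$, the observation determines $X_j(w,\ell)$, by Lemma 1(c). The independence of $Y$ and data processing give

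$$I(W_j;O\mid R)=I(W_j;O\mid Y)\ge\mathbf E\big[\mathbf 1\{\tau\ge j\}\,q(v_j)K_j(W_j)\big].\tag{10}$$

For each such $w$, apply the second inequality of Lemma 3(a) with $\lambda=\eta_j/(2q(v_j))\le1/2$. Averaging over $w$ and using (6), (9) and (10), we get

$$\mathbf E[X_j-\bar X_j]\le2\eta_jd_{j-1}\log(1+1/\eta_j)+\frac2{\eta_j}I(W_j;O\mid R).$$

Subtracting (7) from (8) finishes the proof. ∎

### Proof of Lemma 5

Put $\lambda=1/100$ and $s(r)=1-r_1-r_2$. Define

$$h(s)=\begin{cases}0,&s\le0,\\ s^2/(2\gamma),&0\le s\le2\gamma,\\ 2s-2\gamma,&s\ge2\gamma.\end{cases}$$

On $Q$, give $P_0$ the density

$$\varrho(v)=\partial_1\partial_2\frac{\lambda h(s(v))}{v_1}=\lambda\Big(\frac{h''(s(v))}{v_1}+\frac{h'(s(v))}{v_1^2}\Big)\ge0.$$

The function $h\circ s$ vanishes on the top and right edges of $Q$. Hence $\{v\in Q:v\ge r\}$ has mass $\lambda h(s(r))/r_1$ for $r\in Q$. Differentiate this expression along the bottom and left edges. Since $h'\le2$ and $h\circ s\le1/2$ on $Q$, both marginal densities of $\varrho$ are at most $16\lambda$.

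We complete $P_0$ so that

$$P_0(V_i\ge y)=\frac1{8y}-\lambda$$

for $y$ in the $i$-th side of $Q$. This prescribes a positive atom at the upper endpoint and the density $1/(8y^2)\ge2/9>16\lambda$. We can therefore place the missing part of each marginal on the corresponding coordinate axis. The mass used so far is at most $1/2+1/4$, and we put the rest at the origin.

**(a)** For $r\in Q$, formula (1) becomes

$$\mathrm{Rev}=r_1\mathbf 1\{V_1\ge r_1\}+r_2\mathbf 1\{V_2\ge r_2\}-r_1\mathbf 1\{V\ge r\}.\tag{11}$$

Thus $R_0=1/4-\lambda+\lambda(s-h(s))$, which is maximal at $s=\gamma$. Since $h(s)\ge2s-2\gamma$,

$$G=\lambda\big(\gamma/2-s+h(s)\big)\ge\lambda(s-3\gamma/2).$$

The upper corners of the squares $B_k$ lie on the line $s=0$, and their first coordinates are spaced by $\gamma$. So $r$ probes at most $1+\max\{s(r),0\}/\gamma\le3+100G(r)/\gamma$ indices.

Finally, $0\le s\le2\gamma$ on $B_k$. There we have $2\lambda/\gamma\le\varrho\le36\lambda/\gamma$ almost everywhere, which gives $P_0(B_k)\le\gamma$.

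**(b)** Put $\zeta_k=-\varrho^{-1}\partial_1\partial_2(\Psi_k(v)/v_1)$ on $B_k$. The mixed derivative is at most $C\alpha\omega/\gamma^2$ in absolute value, so $|\zeta_k|\le1/2$ if $c_0$ is small enough.

The function $\Psi_k$ is supported in the interior of $B_k$. Hence $\zeta_k\varrho$ integrates to zero along every horizontal and every vertical line, and both marginal laws are unchanged. Moreover,

$$\int_{v\ge r}\zeta_k\,dP_0=-\Psi_k(r)/r_1.$$

The claim now follows from (11).

**(c)** If $r$ does not probe $k$, one of the two bids is censored throughout $B_k$. On $B_k$, the feedback is then a function of the other bid alone. Both marginals of the signed measure $\zeta_kP_0$ vanish, so its image under the feedback map is zero. ∎

### Proof of Theorem 1

Put $\Phi=1+\Phi_T(\mathcal F)$ and $\gamma_j=2^{-j}$. The claim is trivial if $\Phi\ge T/2$. Otherwise choose $J\ge1$ with $\Phi<\gamma_JT\le2\Phi$, so that $2^J<T$. For $j\le J$ we have $\gamma_jT>\Phi_T(\mathcal F)$, and the definition of $\Phi_T$ forces

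$$\gamma_jD(\gamma_j)\le\Phi^2/T.\tag{12}$$

*Discretization.* Restrict the seller to $\Gamma=\{0,\gamma_J,\dots,1\}^m$, and round the losses up to multiples of $\gamma_J$. Distances in $\Gamma$ are multiples of $\gamma_J$, so (2) and (3) are preserved. Replace $f(x_t)$ by the point $a_t\in\Gamma$ obtained by rounding it down. By (2), the original regret exceeds the new one by at most $2\gamma_JT$.

Let $\mathcal E_j$ be the experts of Lemma 2 at scale $\gamma_j$. To a prediction $h$ at level $j$, attach the box

$$\Gamma\cap\prod_i[h_i-2\gamma_j,\ h_i+4\gamma_j],$$

whose diameter is at most $d_j$. For a given $f$, let $e_j\in\mathcal E_j$ be the expert provided by Lemma 2. Its box $Z_{t,j}$ contains all grid points within $2\gamma_j$ of $f(x_t)$, and it lies within $4\gamma_j$ of $f(x_t)$. Therefore

$$a_t\in Z_{t,J}\subset\dots\subset Z_{t,1}\subset Z_{t,0}:=\Gamma.\tag{13}$$

*A finite game.* Let the adversary choose the following in advance:

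- rounded losses $\ell_1,\dots,\ell_T$ on $\Gamma$ satisfying (2);
- a box of diameter at most $d_j$ for every round, every level $j$ and every expert in $\mathcal E_j$;
- hidden experts $e_1,\dots,e_J$ and hidden points $a_1,\dots,a_T$ satisfying (13).

The seller sees all the boxes of round $t$ before playing. The seller then observes $\ell_t$, or its restriction to $[\hat r_t,1]$ in the one-sided case. The payoff is $\sum_t(\ell_t(\hat r_t)-\ell_t(a_t))$. A strategy for this game yields a strategy for the discretized problem with the same guarantee.

Both players have finitely many pure strategies. By the minimax theorem, it suffices to bound the expected payoff when the adversary's choice is drawn from a known prior.

*The Bayesian bound.* Let $\mathcal H_t$ be the history before the seller plays in round $t$, including the current boxes. Apply Lemma 4 to the conditional law given $\mathcal H_t$, with $\eta_j=\gamma_J/(4\gamma_j)$. Then $\sum_j\eta_j<1/2$, $\ \eta_jd_{j-1}=3\gamma_J$ and $1/\eta_j\le2T$.

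Given $\mathcal H_t$, the pair $W_{t,j}$ is a function of $(e_{j-1},e_j)$, where $e_0$ is a constant. Data processing and the chain rule give

$$\sum_tI(W_{t,j};O_t\mid\mathcal H_t,\hat r_t)\le\sum_tI\big((e_{j-1},e_j);O_t\mid\mathcal H_t,\hat r_t\big)\le\log\big(|\mathcal E_{j-1}||\mathcal E_j|\big)\le CmD(\gamma_j)\log T.$$

The expected payoff is thus at most

$$6\gamma_JT+C\log T\sum_{j=1}^J\Big(\gamma_JT+m\frac{\gamma_jD(\gamma_j)}{\gamma_J}\Big).$$

By (12) and the choice of $J$, each summand is at most $(2+m)\Phi$. Since $J\le\log_2T$, the theorem follows. ∎

### Proof of Theorem 2

Zero bids show that the minimax regret is nonnegative, so fix $\gamma$ with $D(\gamma)\ge1$. Take a tree of depth $n=\min\{D(\gamma),T\}$ that is $\gamma$-shattered by the $i$-th coordinate class, and draw $\sigma\in\{\pm1\}^n$ uniformly. Use $n$ blocks of $N=\lfloor T/n\rfloor$ rounds, so that $nN\ge T/2$. All bids in the remaining rounds are zero.

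In block $k$, the context is $x_k(\sigma)$. The witness $s=s_k(\sigma)$ lies in $[1/4+\gamma/2,\,1-\gamma/2]$. Let $\psi(y)$ be $2(y-s)/\gamma$ clipped to $[-1,1]$. In each round of the block, group $i$ submits an independent bid $V\in\{0\}\cup[1/4,1]$ with

$$\mathbf P(V\ge y)=\frac{1/8+\sigma_k\varepsilon\psi(y)}y\qquad(1/4\le y\le1),$$

where $\varepsilon\le\gamma/64$. All other bids are zero.

Relative to the law with $\varepsilon=0$, this law has density $1+\sigma_k\zeta$. Here $\zeta=8\varepsilon$ at the atoms $0$ and $1$, and $\zeta=8\varepsilon(\psi-y\psi')$ on $(1/4,1)$. Thus $|\zeta|\le24\varepsilon/\gamma<1/2$, and the law is well defined.

Outside an interval of length $\gamma$, which has probability at most $2\gamma$ when $\varepsilon=0$, we have $|\zeta|\le8\varepsilon$. The chi-square divergence between the laws for $\sigma_k=\pm1$, and hence their relative entropy, is therefore at most $C\varepsilon^2/\gamma$. Take $\varepsilon=c\min\{\gamma,\sqrt{\gamma/N}\}$. By Pinsker's inequality, the two laws of the $N$ bids are within total variation distance $1/2$.

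A reserve $y\ge1/4$ earns $1/8+\sigma_k\varepsilon\psi(y)$ on average, and a lower reserve earns no more than the reserve $1/4$ does. Even a seller who knows $\sigma_1,\dots,\sigma_{k-1}$ thus earns at most $1/8+\varepsilon/2$ per round in expectation. The policy attached to $\sigma$ earns $1/8+\varepsilon$. The expected regret is at least

$$\varepsilon T/4\ge c\min\{\gamma T,\sqrt{\gamma Tn}\}=c\min\{\gamma T,\sqrt{\gamma TD(\gamma)}\}.$$

Taking the supremum over $\gamma$ proves the theorem. ∎

### Proof of Theorem 3

*Decomposition.* Fix a round with bids $b$, and write $S(r)=S(r,b)$. For $A\subset\{1,\dots,2m\}$, put $c_A=2^{|A|}$ and

$$g_A(r)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\big(1-U(A',r,b)\big).$$

Then $|g_A|\le c_A$, and $g_A(r)$ depends on $b$ only through the bids in $A$. Möbius inversion gives $\ell(r)=\sum_{A\subset S(r)}g_A(r)$.

Let $A_{<k}=\{k'\in A:k'<k\}$. Split the event $A\not\subset S(r)$ according to the first element of $A$ outside $S(r)$. This yields

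$$\ell(r)+\sum_Ac_A=\sum_A(g_A(r)+c_A)\mathbf 1\{A\subset S(r)\}+\sum_A\sum_{k\in A}c_A\mathbf 1\{A_{<k}\subset S(r),\ k\notin S(r)\}.\tag{14}$$

Each term $\varphi(r)$ on the right lies in $[0,M_\varphi]$, where $M_\varphi=2c_A$ in the first sum and $M_\varphi=c_A$ in the second. The total $M=\sum_\varphi M_\varphi$ is at most $(2m+2)9^m$.

*Revealing sets.* To a term of the first sum, attach the set

$$\mathcal R_\varphi(r)=\{r':A\subset S(r')\}.$$

To a term of the second sum, attach the set

$$\mathcal R_\varphi(r)=\{r':A_{<k}\subset S(r'),\ r'[k]\le r[k]\}.$$

Suppose that $\hat r$ is drawn from a known finitely supported law $\pi$. The seller can tell whether $\hat r\in\mathcal R_\varphi(r)$. If so, the seller can compute both $\varphi(r)$ and $\pi(\mathcal R_\varphi(r))$. For a term of the first sum, this holds because all bids in $A$ are revealed. For a term of the second sum, the bids in $A_{<k}$ are revealed, and either $b_k$ is revealed or $b_k<\hat r[k]\le r[k]$.

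Put $\beta=1/T$ and $L=\log(1+T)$. Every term satisfies

$$\sum_r\pi(r)\frac{\mathbf 1\{\varphi(r)>0\}}{\pi(\mathcal R_\varphi(r))+\beta}\le L.\tag{15}$$

For a term of the first sum, this is Lemma 3(b) with a single mass. For a term of the second sum, group the vectors $r$ with $A_{<k}\subset S(r)$ by increasing values of $r[k]$, and apply Lemma 3(b) to the masses of the groups.

*The estimator.* Define

$$\hat\ell(r)=\sum_\varphi\varphi(r)\frac{\mathbf 1\{\hat r\in\mathcal R_\varphi(r)\}}{\pi(\mathcal R_\varphi(r))+\beta}\ \ge0.$$

Write $\ell^+$ for the left side of (14). Then $\mathbf E\hat\ell(r)\le\ell^+(r)$ for every $r$, and (15) gives

$$\sum_r\pi(r)\big(\ell^+(r)-\mathbf E\hat\ell(r)\big)\le\beta ML,\qquad\sum_r\pi(r)\mathbf E\hat\ell(r)^2\le M^2L.$$

The second bound uses the Cauchy–Schwarz inequality in the form $(\sum_\varphi y_\varphi)^2\le M\sum_\varphi y_\varphi^2/M_\varphi$.

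*The algorithm.* Let $\gamma\in[1/T,1]$ be a power of $1/2$, and take the experts $\mathcal E$ of Lemma 2. In each round, draw an expert from the exponential weights and play its prediction. Then charge each expert the value of $\hat\ell$ at its own prediction.

Since $\ell^+-\ell$ is constant, Lemma 3(c) bounds the expected regret against any expert by

$$\frac{\log|\mathcal E|}\eta+\frac\eta2TM^2L+ML.$$

Optimizing $\eta$ gives $M\sqrt{2TL\log|\mathcal E|}+ML$. By (2) and Lemma 2, passing from the experts to $\mathcal F$ costs at most $2\gamma T$. Finally, $\log|\mathcal E|\le CmD(\gamma)\log T$, and an arbitrary $\gamma\in[1/T,1]$ can be rounded up to a power of $1/2$. ∎

### Proof of Theorem 4

We prove both parts together, taking $p=2$ in part (ii). Only groups 1 and 2 submit nonzero bids, so further coordinates of a policy play no role.

*The policies.* For $\gamma$ as in Lemma 5, let $H=\lfloor\gamma^{-p}/4\rfloor$, and suppose that $H\ge1$. For $\theta\in\{\pm1\}^H$ and a sign sequence $x$, put

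$$u_\theta(x)=H^{-1/2}\sum_{i\le H}\theta_ix_i.$$

In part (i), let $\mathcal X=\{\pm1\}^{\mathbb N}$. Let $\mathcal F_p$ consist of the policies

$$f_{k,\theta}(x)=z_k+\frac\gamma8\,[u_\theta(x)]\,(1,-1)$$

for all such $\gamma$, $k$ and $\theta$, where $[\cdot]$ clips to $[-4,4]$. The policies with $\gamma\le\varepsilon/3$ are within $\varepsilon/6$ of constants. The other policies number at most $(C/\varepsilon)2^{(3/\varepsilon)^p}$. By (5), $D(\varepsilon)\le C_p\varepsilon^{-p}$.

In part (ii), use the same formula without the clipping. Encode $x$ as the unit vector $(e_0+H^{-1/2}\sum_{i\le H}x_ie_i)/\sqrt2$. The two coordinates of $f_{k,\theta}$ are then linear, with weight vectors

$$\sqrt2\,\Big(z_{k,1}e_0+\frac\gamma8\sum_i\theta_ie_i\Big)\qquad\text{and}\qquad\sqrt2\,\Big(z_{k,2}e_0-\frac\gamma8\sum_i\theta_ie_i\Big).$$

Their squared norms are at most $2(121+1)/256<1$. Moreover, $\gamma|u_\theta|/8\le1/16$.

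In both parts, $f_{k,\theta}(x)$ lies on the ridge of Lemma 5(a), and

$$\Psi_k(f_{k,\theta}(x))=\alpha\,\chi(u_\theta/8,-u_\theta/8)\sin(\omega u_\theta).\tag{16}$$

*The parameters.* Let $\gamma$ be the largest power of $1/2$ with $\gamma^{p+2}T\le10^{-8}$. Put

$$\omega=2\sqrt{\log T},\qquad n=\lceil10^5\gamma^2T\rceil.$$

Since $H$ grows as a power of $T$, for large $T$ we have $n\le H/16$, $\ e^{-H/16}\le T^{-2}$ and $2\omega/\sqrt H\le1$.

By Hoeffding's inequality, a Hamming ball of radius $H/4$ contains at most a fraction $e^{-H/8}$ of $\{\pm1\}^H$. Greedy selection gives a set $\Theta$ with $|\Theta|\ge e^{H/8}$ and pairwise distances at least $H/4$.

Let the contexts be i.i.d. with uniform signs, and put $\sigma_\theta(x)=\sin(\omega u_\theta(x))$. If $\theta$ and $\theta'$ are at Hamming distance $\Delta$, then

$$\mathbf E\sigma_\theta\sigma_{\theta'}=\tfrac12\Big(\cos^\Delta\tfrac{2\omega}{\sqrt H}-\cos^{H-\Delta}\tfrac{2\omega}{\sqrt H}\Big).$$

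Since $0\le\cos s\le e^{-s^2/2}$ on $[0,1]$, we obtain

$$\mathbf E\sigma_\theta^2\ge\tfrac38,\qquad\mathbf E\sigma_\theta\sigma_{\theta'}\le T^{-2}\quad\text{for distinct }\theta,\theta'\in\Theta.\tag{17}$$

*Reduction to $Q$.* We may assume that the seller plays in $Q$. Raising a reserve to the lower end of its side of $Q$ keeps the same positive surviving bids. Lowering a reserve to the upper end can only add survivors from a group that had none. By (1), neither change lowers the revenue. In both cases, the original feedback can be recovered from the new feedback.

*A rarely probed square.* Let $\mathbf P_0$ be the law of the interaction when the bids have law $P_0$ independently of the contexts. Every $f_{k,\theta}$ is then optimal. If $\mathbf E_0\sum_tG(\hat r_t)\ge\gamma T$, the regret is at least $\gamma T$ and we are done.

Otherwise, Lemma 5(a) bounds the expected total number of probed indices by $103T$. So there is a $k$ for which the number $N$ of rounds that probe $k$ satisfies $\mathbf E_0N\le103T/K=824\gamma T$. Fix this $k$.

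Call a round a *hit* if it probes $k$ and $V_t\in B_k$. The number $N'$ of hits satisfies $\mathbf E_0N'\le824\gamma^2T$. By Markov's inequality, the event

$$\mathcal A=\{N\le T/100,\ N'<n\}$$

has $\mathbf P_0(\mathcal A)\ge0.99$ for large $T$.

*The alternatives.* Under $\mathbf P_\theta$, let $V_t$ have law $P_{k,\sigma_\theta(x_t)}$ given $x_t$. The pairs $(x_t,V_t)$ are then i.i.d. For the analysis only, we introduce two further processes.

- Under $\mathbf P'_\theta$, the perturbed law is used in rounds that probe $k$, and $P_0$ is used otherwise.
- Under $\mathbf P''_\theta$, the perturbed law is used only in rounds that probe $k$ and are preceded by fewer than $n$ hits.

By Lemma 5(c), the contexts, actions and feedback have the same joint law under $\mathbf P_\theta$ and $\mathbf P'_\theta$. The laws $\mathbf P'_\theta$ and $\mathbf P''_\theta$ agree on subsets of $\{N'<n\}$. Hence

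$$\mathbf P_\theta(N\le T/100)\ge\mathbf P''_\theta(\mathcal A).\tag{18}$$

*A second-moment bound.* After $t$ rounds, the likelihood ratio of $\mathbf P''_\theta$ to $\mathbf P_0$ is

$$L_{\theta,t}=\prod_{s\le t}\big(1+\sigma_\theta(x_s)\xi_s\big).$$

Here $\xi_s=\zeta_k(V_s)$ if round $s$ probes $k$ and is preceded by fewer than $n$ hits, and $\xi_s=0$ otherwise. At most $n$ factors differ from $1$, so $0\le L_{\theta,t}\le(3/2)^n$.

Let $L_t$ be the average of $L_{\theta,t}$ over $\Theta$. Under $\mathbf P_0$, the variable $\xi_t$ has mean zero given the past, $x_t$ and $\hat r_t$. Also $|\xi_t|\le1$, and $x_t$ is independent of the past. By (17),

$$\mathbf E_0L_t^2-\mathbf E_0L_{t-1}^2\le\mathbf E_0\Big(\frac1{|\Theta|}\sum_\theta L_{\theta,t-1}\sigma_\theta(x_t)\Big)^2\le T^{-2}\,\mathbf E_0L_{t-1}^2+\frac{(9/4)^n}{|\Theta|}.$$

The last term is at most $e^{n-H/8}\le T^{-2}$, and $\mathbf E_0L_{t-1}^2\ge1$. It follows that $\mathbf E_0L_T^2\le e^{2/T}$. So the average of the laws $\mathbf P''_\theta$ is within total variation distance $o(1)$ of $\mathbf P_0$. By (18), for large $T$ some $\theta$ satisfies $\mathbf P_\theta(N\le T/100)\ge0.98$, and hence $\mathbf E_\theta N\le0.03T$.

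*The regret.* Let $R^*=\max_QR_0$. We have $|\Psi_k|\le\alpha$, and $\Psi_k(r)=0$ unless $r$ probes $k$. By Lemma 5(b), the seller earns at most $TR^*+0.03\alpha T$ in expectation under $\mathbf P_\theta$.

By (16), (17) and Chebyshev's inequality, the expected revenue of $f_{k,\theta}$ in each round is

$$R^*+\alpha\,\mathbf E\big[\chi(u_\theta/8,-u_\theta/8)\,\sigma_\theta^2\big]\ge R^*+\alpha\Big(\tfrac38-\mathbf P(|u_\theta|>2)\Big)\ge R^*+\frac\alpha8.$$

The regret is therefore at least $\alpha T/11\ge c_pT^{(p+1)/(p+2)}/\sqrt{\log T}$. ∎

### Proof of Corollary 1

*Upper bounds.* For constant policies, (5) gives $D(\gamma)\le C\log(2/\gamma)$. For Lipschitz policies, a cover by piecewise constant functions gives $D(\gamma)\le C_d\gamma^{-d}\log(2/\gamma)$.

A tree shattered by clipped linear functions is also shattered by the unclipped ones. If its depth is $n$, averaging over uniform $\sigma$ gives

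$$\frac{n\gamma}2\le\mathbf E\Big\|\sum_k\sigma_kx_k(\sigma)\Big\|\le\sqrt n.$$

So $D(\gamma)\le4\gamma^{-2}$ for $\mathcal F_{\rm lin}$. Theorems 1 and 3 now give all the upper bounds.

*Lower bounds.* Restricting the policies or the contexts cannot increase the minimax regret. We apply Theorem 2 to the following restrictions, with $T$ large enough that $\gamma\le1/2$.

- For constant policies, take the constants $1/4$ and $3/4$, with $\gamma=1/2$.
- For Lipschitz policies, take those with values in $[1/4,3/4]$. They realize all patterns $(1\pm\gamma)/2$ on a $\gamma$-separated set of size at least $c_d\gamma^{-d}$. Choose $\gamma=T^{-1/(d+1)}$.
- For linear policies, take the contexts $(e_0+e_k)/\sqrt2$ and the weights $(e_0+\gamma\sum_k\sigma_ke_k)/\sqrt2$, where $1\le k\le\gamma^{-2}$. They realize all patterns $(1\pm\gamma)/2$. Choose $\gamma=T^{-1/3}$.

The remaining lower bound is Theorem 4(ii). ∎
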